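\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\XX{\mathbb{X}}
\def\J{\mathbf{1}}
\def\eps{\epsilon}
\def\Kr{\mathcal{K}_r(\tilde\Pi_n)}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Strong laws for species sampling sequences]{Necessary and sufficient conditions for the strong laws of species sampling sequences with general base measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the partition generated by a species sampling sequence with arbitrary weights and arbitrary base measure. We prove that the number of blocks with $r$ elements obeys a strong law of large numbers, under some normalization, if and only if an explicit series criterion holds. We also give the exact condition for the weak law, a central limit theorem under that condition, and iterated logarithm bounds. None of this requires regular variation. For the total number of blocks, we determine when a non-lattice asymptotic diversity survives the merging caused by the atoms. As an application, we find the almost sure limit of the observed frequency counts of the hierarchical Pitman--Yor process.
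\end{abstract}

\maketitle

\section{Introduction}

A \emph{species sampling random probability} on a Polish space $\XX$ is a random measure
\begin{equation}\label{P}
P=\sum_{j\ge1}p_j\delta_{Z_j},
\end{equation}
whose locations $Z_j$ are i.i.d.\ from a \emph{base measure} $H$ and whose weights $p_j$ sum to one and are independent of the locations. A sample of size $n$ from $P$ defines a latent partition $\Pi_n$, according to the index $j$ of each observation, and an observed partition $\tilde\Pi_n$, according to its value. If $H$ has atoms, latent blocks can merge. This happens with spike and slab base measures \citep{Canale} and in hierarchical models \citep{Camerlenghi,BCR}.

\citet{BL19,BL20} proved strong laws for the number $|\tilde\Pi_n|$ of observed blocks and for the number $\Kr$ of those with $r$ elements. Theorem 8 of \citet{BL19}, on $|\tilde\Pi_n|$, assumes that $|\Pi_n|/c_n$ has a positive limit and that the counting function of the atoms of $H$ varies regularly. Their Theorem 10, on $\Kr$, assumes in addition that $c_n$ varies regularly with index in $(0,1)$ and that $H$ has a diffuse component.

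For hierarchical Pitman--Yor processes, \citet{FFP} and \citet{Yao} have since obtained fluctuation and deviation results for the total number of blocks, and limit theorems for the number of blocks made of a given number of \emph{latent} blocks. Their random index method does not reach the observed counts $\Kr$, which \citet[Section 1.3]{FFP} leave to future work. For diffuse $H$ the model is the occupancy scheme of \citet{Karlin}, surveyed by \citet{GHP}. There, \citet{BG} prove a central limit theorem and \citet{BBO} prove concentration inequalities for arbitrary weights. \citet{IK} obtain laws of the iterated logarithm with exact constants under regular variation. Irregular weights, and mean counts of order $\log\log n$, are outside their scope (see their Remarks 1.2 and 1.3).

In this paper we decide when the strong law for $\Kr$ holds, for all weights and all base measures. We introduce an explicit function $F_r$, see \eqref{Fr}. Our main result, Theorem \ref{main}, states that some normalization of $\Kr$ has a finite positive almost sure limit if and only if
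\begin{equation}\label{S}
\sum_{k\ge1}\exp\{-\eps F_r(2^k)\}<+\infty\qquad\text{for every }\eps>0,\tag{$\mathbf S_r$}
\end{equation}
and that in this case $\Kr\sim F_r(n)$ a.s. To our knowledge the criterion is new even for diffuse $H$. Its form recalls Prokhorov's criterion for sums of independent variables, see \citet{Stout}.

Theorem \ref{lil} gives the order of the almost sure error, though not its exact constant. Theorem \ref{clt} shows that the weak law holds exactly when $F_r(n)\to\infty$, and that the fluctuations are then Gaussian. The total number of blocks is treated in Theorem \ref{total}. Corollaries \ref{rv} and \ref{hpy} deal with regularly varying and hierarchical models. Remark \ref{ex} exhibits base measures that satisfy the hypotheses of Theorem 8 of \citet{BL19} and for which $\Kr$ obeys the weak law but no strong law.

We use Poissonization of the sample size and the decomposition of $\Kr$ into two monotone counts, both classical since \citet{Karlin}. Here they do not make the blocks independent, because the atoms of $H$ compete for the same weights. We remove this dependence by Poissonizing the latent blocks as well, and show that this second step costs only a constant factor in probabilities.

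\section{Species sampling sequences and their centering functions}

Following Proposition 1 of \citet{BL19}, we realize the sequence directed by \eqref{P} as $\xi_n=Z_{I_n}$, where, given $p=(p_j)_j$ and $Z=(Z_j)_j$, the $I_n$ are i.i.d.\ with law $p$. The partitions $\Pi_n$ and $\tilde\Pi_n$ are generated by the ties in $(I_1,\dots,I_n)$ and $(\xi_1,\dots,\xi_n)$. In the restaurant language, customer $n$ sits at table $I_n$, and table $j$ serves the dish $Z_j$. Write
\[
H=\sum_i\bar a_i\delta_{\bar x_i}+(1-a)H^c,\qquad a=\sum_i\bar a_i\in[0,1],
\]
where $H^c$ is diffuse and $\XX_0=\{\bar x_1,\bar x_2,\dots\}$ is the set of atoms.

We assume only that infinitely many $p_j$ are positive, that is, $|\Pi_n|\to\infty$. \emph{Unless otherwise stated we condition on $p$ and treat it as deterministic.} For random weights the results apply to almost every realization. A random $H$ is handled in the same way. We fix $r\ge1$, and $C$ denotes constants that depend on $r$ only. The labels (A1)--(A5) refer to standard facts listed in the Appendix.

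Set
\[
\Phi(t)=\sum_j(1-e^{-tp_j}),\qquad \Psi(t)=(1-a)t+\sum_i(1-e^{-t\bar a_i}),\qquad F=\Psi\circ\Phi .
\]
The composition reflects the known link between coagulation and subordination, see Chapter 5 of \citet{Pit06}. Let $\psi_r(x)=e^{-x}x^r/r!$, so that $\psi_r\le1/2$ for $r\ge1$. For a function $G(t)=\eta t+\int_{(0,\infty)}(1-e^{-tx})\nu(dx)$ with $\eta\ge0$, define
\[
G_r(t)=\frac{(-1)^{r+1}t^r}{r!}G^{(r)}(t)=\eta t\J\{r=1\}+\int\psi_r(tx)\nu(dx),\qquad \bar G_r=\sum_{s\ge r}G_s .
\]
Then $\bar G_1=G$ and
\begin{equation}\label{gf}
G(t)-G(t(1-z))=\sum_{r\ge1}G_r(t)z^r,\qquad 0\le z\le1 .
\end{equation}
Since $G$ is increasing and concave with $G(0)=0$,
\begin{equation}\label{concave}
|G(u)/G(t)-1|\le|u/t-1| .
\end{equation}
We call $G$ \emph{admissible} if $\eta=0$ and $\int x\,\nu(dx)=1$.

The function $F$ is admissible. Indeed, let $M_{ij}$ be independent Poisson variables with means $\bar a_i$, and let $W_i=\sum_jM_{ij}p_j$. Then $\E W_i=\bar a_i$ and $\E e^{-tW_i}=e^{-\bar a_i\Phi(t)}$, so $F$ corresponds to the restriction to $(0,\infty)$ of
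\[
\nu_F=(1-a)\sum_j\delta_{p_j}+\sum_i\mathrm{Law}(W_i).
\]
Our centering function is
\begin{equation}\label{Fr}
F_r(t)=\frac{(-1)^{r+1}t^r}{r!}(\Psi\circ\Phi)^{(r)}(t)=(1-a)\sum_j\psi_r(tp_j)+\sum_i\E\psi_r(tW_i).
\end{equation}
We also need the admissible function $Q(t)=\sum_i(1-e^{-tq_i})$, where the $q_i$ are the masses of the distinct atoms of $P$. Unlike $F$, it depends on $Z$.

\begin{lemma}\label{analytic}
Let $G$ be admissible.
\begin{itemize}
\item[(i)] $G_r(t)/t^r$ is positive, continuous and decreasing, $t\bar G_r'(t)=rG_r(t)$, $G_r(t)\le G(t)\le t$, and $G(t)=o(t)$ as $t\to\infty$.
\item[(ii)] If $t\to\infty$ and $u=t+O(\sqrt{t\log\log t})$, then $\sqrt{G_r(u)}-\sqrt{G_r(t)}=o(\sqrt{\log\log t})$. If also $G_r(t)\to\infty$, then $G_r(u)\sim G_r(t)$.
\item[(iii)] For fixed $L$, the increment of $\bar G_r+\bar G_{r+1}$ over $[n-L\sqrt n,n+L\sqrt n]$ is $o(\sqrt{1+G_r(n)})$.
\end{itemize}
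\end{lemma}

\begin{proof}
Part (i) follows from the integral representations, the identity $(\sum_{s\ge r}\psi_s)'=\psi_{r-1}$ and dominated convergence. For $k\in\{2,4\}$, H\"older's inequality gives $G_{r+1}\le CG_r^{1-1/k}G_{r+k}^{1/k}$. Hence
\begin{equation}\label{holder}
|G_r'(t)|\le\bar G_r'(t)+\bar G_{r+1}'(t)\le C\,G_r(t)^{1-1/k}G(t)^{1/k}/t .
\end{equation}
Thus $(G_r^{1/2})'=o(t^{-1/2})$ and $(G_r^{1/4})'=o(t^{-3/4})$. The first estimate gives the first claim of (ii). The second gives $G_r(u)^{1/4}-G_r(t)^{1/4}\to0$, and so the other claim. On the interval in (iii) we have $\sqrt{G_r(u)}=\sqrt{G_r(n)}+o(1)$ uniformly, and it suffices to integrate \eqref{holder} with $k=2$.
\end{proof}

\section{Concentration of the block counts with general base measure}

Let the customers arrive at the jump times $\tau_1<\tau_2<\dots$ of an independent unit Poisson process $N$. The law of the iterated logarithm gives
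\begin{equation}\label{clock}
\tau_n=n+O(\sqrt{n\log\log n}),\qquad N(t)=t+O(\sqrt{t\log\log t})\qquad\text{a.s.}
\end{equation}
The numbers $N_j(t)$ of customers at the tables are independent Poisson processes with rates $p_j$. Let $X_r(t)$ and $\bar X_r(t)$ count the dishes with exactly $r$, and with at least $r$, customers at time $t$. Then $\bar X_r$ is nondecreasing, $X_r=\bar X_r-\bar X_{r+1}$, and
\[
\Kr=X_r(\tau_n),\qquad|\tilde\Pi_n|=\bar X_1(\tau_n).
\]
Write $\P_Z$ for the conditional law given $Z$. Under $\P_Z$ the customers of the distinct dishes form independent Poisson processes $\tilde N_i$ with rates $q_i$. So $X_r(t)$ and $\bar X_r(t)$ are sums of independent Bernoulli variables under $\P_Z$, with means $Q_r(t)$ and $\bar Q_r(t)$.

\subsection{Poissonization of the tables}
The next lemma is known, with better constants, for $d=1$ \citep{DW} and for multinomial vectors \citep{DSW}. We prove the general case by a saddle point estimate.

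\begin{lemma}\label{dom}
Let $Y_1,Y_2,\dots$ be independent with values in $\{0,\dots,d\}$. Suppose that the numbers $\pi_j=\P\{Y_j\ne0\}$ are summable and at most $1/2$. Let $T_y=\#\{j:Y_j=y\}$ and $\lambda_y=\E T_y$. Then, for all integers $k_1,\dots,k_d\ge0$,
\[
\P\{T_1=k_1,\dots,T_d=k_d\}\le6^d\prod_{y=1}^d\psi_{k_y}(\lambda_y).
\]
\end{lemma}

\begin{proof}
We may assume that all $\lambda_y>0$. Put $\pi_{jy}=\P\{Y_j=y\}$. The generating function of $T$ is the entire function $\prod_jf_j$, where $f_j=1-\pi_j+\sum_{y\ge1}\pi_{jy}z_y$. Take $z_y=\rho_ye^{\mathrm i\theta_y}$ with $\rho_y=k_y/\lambda_y$ and $|\theta_y|\le\pi$, and set
\[
v_j=1-\pi_j+\sum_y\pi_{jy}\rho_y,\qquad w_j=(1-\pi_j)\sum_y\pi_{jy}\rho_y(1-\cos\theta_y).
\]
Then $0\le w_j\le2v_j$, and expanding the square gives $|f_j|^2\le v_j^2-2w_j$. If $v_j\le5$, this implies $|f_j|\le v_j-w_j/5$. If $v_j>5$, then $|f_j|\le v_j\le e^{3v_j/5-1}$. In both cases $|f_j|\le\exp\{v_j-1-w_j/5\}$. Since $1-\cos\theta\ge2\theta^2/\pi^2$,
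\[
\prod_j|f_j|\le\prod_y\exp\{k_y-\lambda_y-k_y\theta_y^2/(5\pi^2)\}.
\]
Apply Cauchy's formula in the coordinates with $k_y>0$, keeping $z_y=0$ in the others. A coordinate with $k_y=0$ contributes the factor $\psi_0(\lambda_y)$. A coordinate with $k_y=k\ge1$ contributes at most
\[
\Big(\frac{\lambda_y}{k}\Big)^ke^{k-\lambda_y}\frac1{2\pi}\int_{\mathbb R}e^{-k\theta^2/(5\pi^2)}d\theta\le\Big(\frac{e\lambda_y}{k}\Big)^ke^{-\lambda_y}\frac2{\sqrt k}\le2e\,\psi_k(\lambda_y),
\]
because $k!\le e\sqrt k\,(k/e)^k$.
\end{proof}

\begin{proposition}\label{conc}
Let $0\le s\le t$, and let $(U,\mu)$ be either $(X_r(t),F_r(t))$ or $(\bar X_r(t)-\bar X_r(s),\,\bar F_r(t)-\bar F_r(s))$. For all $p$, $H$ and $x\ge1$,
\[
\P\{|U-\mu|>C(\sqrt{\mu x}+x)\}\le Ce^{-x}.
\]
\end{proposition}

\begin{proof}
In both cases $U$ counts the dishes with a certain property: having $r$ customers at time $t$, or receiving the $r$-th customer in $(s,t]$. If $f(w)$ is the probability that a Poisson process of rate $w$ has this property, then $f(0)=0$ and $\mu=\int f\,d\nu_F$. For a Borel set $B$, let $U_B$ count such dishes in $B$, and set
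\[
\mu_B=(1-a)H^c(B)\sum_jf(p_j)+\sum_{i:\,\bar x_i\in B}\E f(W_i).
\]

At most three atoms of $H$ have mass above $1/4$, and they contribute at most $3$ to each of $U$ and $\mu$. The rest of $\XX$ is a countable disjoint union of Borel sets of mass at most $1/4$. Collect these sets in order, closing a group as soon as its mass exceeds $1/4$. This yields at most four groups, each of mass at most $1/2$. It therefore suffices to prove the bound for $(U_B,\mu_B)$ when $0<H(B)\le1/2$.

Give table $j$ the type $0$ if $Z_j\notin B$ or $N_j(t)=0$. Otherwise give it the type $(N_j(s)\wedge(r+1),N_j(t)\wedge(r+1))$. The types are independent and satisfy the hypotheses of Lemma \ref{dom} with $d\le(r+2)^2$. Given the types, the tables of nonzero type have i.i.d.\ dishes with law $H(\cdot\,|B)$, and $U_B$ is a symmetric function of their (type, dish) pairs. Hence the conditional law of $U_B$ depends only on the vector $T$ of type counts. Let $U_B^\circ$ be obtained by the same rule from independent Poisson counts with the same means $\lambda_y$. By Lemma \ref{dom},
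\begin{equation}\label{compare}
\P\{U_B\in\cdot\}\le6^d\,\P\{U_B^\circ\in\cdot\}.
\end{equation}

The (type, dish) pairs defining $U_B^\circ$ form a Poisson process with intensity $\lambda_yH(dz|B)$. By the marking theorem it can also be built as follows. For each $j$ and each $\bar x_i\in B$, take $M_{ij}$ independent copies of $N_j$ serving $\bar x_i$. For each $j$, add a Poisson number of further copies, with mean $(1-a)H^c(B)$, serving independent dishes from $H^c(\cdot\,|B)$. Discard the copies that are empty at time $t$.

In this construction the atoms $\bar x_i$ behave independently, and the customers of $\bar x_i$ form a Poisson process with random rate $W_i$. The remaining dishes are all distinct. So $U_B^\circ$ is a sum of independent Bernoulli variables with means $\E f(W_i)$ and of an independent Poisson variable, and $\E U_B^\circ=\mu_B$. Now (A1) and \eqref{compare} give the claim.
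\end{proof}

Integrating the tail bound, we get
\begin{equation}\label{mean}
\E Q_r(t)=\E X_r(t)\le C(1+F_r(t)).
\end{equation}

\subsection{Maximal inequalities and return to a fixed sample size}
Put $\Delta_r=X_r-F_r$ and $\bar\Delta_r=\bar X_r-\bar F_r$.

\begin{proposition}\label{max}
Let $x\ge1$. If $0\le s<t$ and $\mu=\bar F_r(t)-\bar F_r(s)$, then
\begin{equation}\label{max1}
\P\Big\{\sup_{s\le u\le t}|\bar\Delta_r(u)-\bar\Delta_r(s)|>C(\sqrt{\mu x}+x)\Big\}\le Ce^{-x}.
\end{equation}
If $m>0$ and $J_k(m)=\{u\in[2^{k-1},2^k]:F_r(u)\le m\}$, then
\begin{equation}\label{max2}
\P\Big\{\sup_{u\in J_k(m)}|\Delta_r(u)|>C(\sqrt{mx}+x)\Big\}\le Ce^{-x}.
\end{equation}
\end{proposition}

\begin{proof}
We use dyadic chaining. Let $L\ge0$ be the least integer with $2^{-L}\mu\le x$. For $0\le l\le L$, cut $[s,t]$ into $2^l$ intervals on which $\bar F_r$ has equal increments, and apply Proposition \ref{conc} to each of them with $x+l$ in place of $x$. The exceptional events have total probability at most $C\sum_l2^le^{-x-l}\le Ce^{-x}$.

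If $u$ is a point of the finest grid, $(s,u]$ is a union of at most one interval from each level. Since $x+l\le(l+1)x$, outside the exceptional events
\[
|\bar\Delta_r(u)-\bar\Delta_r(s)|\le C\sum_{l\le L}\Big(\sqrt{2^{-l}(l+1)\mu x}+(l+1)x\Big)\le C\big(\sqrt{\mu x}+(L+1)^2x\big).
\]
Moreover $(L+1)^2\le C2^{L/2}\le C(1+\sqrt{\mu/x})$. By monotonicity of $\bar X_r$ and $\bar F_r$, passing from grid points to all $u$ adds at most $x$. This proves \eqref{max1}.

If $J_k(m)$ is not empty, let $s$ be its least element, so that $J_k(m)\subset[s,2s]$ and $F_r(s)\le m$. By Lemma \ref{analytic}(i),
\[
\bar F_r(2s)-\bar F_r(s)=\int_s^{2s}rF_r(u)\frac{du}u\le(2^r-1)m .
\]
The increment of $\bar F_{r+1}=\bar F_r-F_r$ over $[s,2s]$ is then at most $2^rm$. Since
\[
\Delta_r(u)=\Delta_r(s)+[\bar\Delta_r(u)-\bar\Delta_r(s)]-[\bar\Delta_{r+1}(u)-\bar\Delta_{r+1}(s)],
\]
\eqref{max2} follows from Proposition \ref{conc} and \eqref{max1}.
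\end{proof}

\begin{lemma}\label{depo}
The difference $\Kr-X_r(n)$ is $o(\sqrt{1+Q_r(n)})$ in $\P_Z$-probability for every $Z$, and $o(\sqrt{1+F_r(n)})$ in $\P$-probability.
\end{lemma}

\begin{proof}
With probability at least $1-L^{-2}$, $\tau_n$ lies in $[n-L\sqrt n,n+L\sqrt n]$. In that case $|X_r(\tau_n)-X_r(n)|$ is at most the increment of $\bar X_r+\bar X_{r+1}$ over this interval. Markov's inequality and Lemma \ref{analytic}(iii) for $Q$ give the first claim. The second follows by dominated convergence, since $(1+Q_r(n))/(1+F_r(n))$ is tight by \eqref{mean}.
\end{proof}

\section{Asymptotic behaviour of the number of clusters}

\subsection{The total number of blocks}
As in \citet{BL19}, a partition $\Pi$ with possibly random weights has \emph{asymptotic diversity} $S$ if, for a deterministic sequence $(c_n)$,
\begin{equation}\label{div}
|\Pi_n|/c_n\to S\in(0,\infty)\qquad\text{a.s.}
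\end{equation}
The relation $|\tilde\Pi_n|\sim F(n)$ below can also be obtained by applying the strong law of \citet{Karlin} at both levels. The theorem adds a rate and a converse.

\begin{thm}\label{total}
{\rm(i)} For all $p$ and $H$, $|\tilde\Pi_n|\sim F(n)$ a.s. If $F$ is unbounded, then
\[
|\tilde\Pi_n|=F(n)+O\big(\sqrt{F(n)\log\log F(n)}\big)\qquad\text{a.s.}
\]
{\rm(ii)} Let the weights be random and assume \eqref{div}. Then $|\tilde\Pi_n|\sim\Psi(Sc_n)$ a.s. If $\Psi$ varies regularly with index $\sigma_0$, then $|\tilde\Pi_n|/\Psi(c_n)\to S^{\sigma_0}$ a.s.

\noindent{\rm(iii)} Assume also that the law of $\log S$ is not carried by a set of the form $u+v\mathbb Z$. Then $\tilde\Pi$ has an asymptotic diversity if and only if $\Psi$ varies regularly.
\end{thm}

\begin{proof}
(i) If $F$ is bounded, then $a=1$ and $\XX_0$ is finite, and both $|\tilde\Pi_n|$ and $F(n)$ tend to $|\XX_0|$. Otherwise define $t_k$ by $F(t_k)=2^k$, and apply \eqref{max1} on $[0,t_k]$ with $r=1$ and $x=2\log k$. The Borel--Cantelli lemma gives $\bar\Delta_1(t)=O(\sqrt{F(t)\log\log F(t)})$ a.s. By \eqref{concave} and \eqref{clock}, $F(\tau_n)-F(n)=O(F(n)\sqrt{\log\log n/n})$. This has the required order, since $F(n)\le n$ and $x/\log\log x$ is eventually increasing.

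(ii) Part (i) with a diffuse base measure gives $\Phi(n)\sim|\Pi_n|\sim Sc_n$. Now use (i) and \eqref{concave} for $\Psi$.

(iii) Suppose that $|\tilde\Pi_n|/b_n$ has a finite positive limit a.s. Let $A$ be the set of $s>0$ for which $\Psi(sc_n)/b_n$ has such a limit. By (ii), $S\in A$ a.s. Fix $s_0\in A$ and put $x_n=s_0c_n$. Then $x_n\to\infty$, and $x_{n+1}/x_n\to1$ because $|\Pi_{n+1}|/|\Pi_n|\to1$. For $\lambda\in A/s_0$ the ratio $\Psi(\lambda x)/\Psi(x)$ has a finite positive limit along $(x_n)$, hence as $x\to\infty$, by \eqref{concave}.

The set of all $\lambda$ for which such a limit exists is a multiplicative group, and it is dense by the hypothesis on $S$. On this group the limit is multiplicative and nondecreasing in $\lambda$, so it equals $\lambda^{\sigma_0}$ for some $\sigma_0$. Monotonicity extends the convergence to all $\lambda>0$. The reverse implication is in (ii).
\end{proof}

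\begin{rem}
If $a<1$, then $\Psi(x)\sim(1-a)x$, so $|\tilde\Pi_n|/c_n\to(1-a)S$ whatever the atoms are. If $S$ is constant, as for the Dirichlet process, no condition on $H$ is needed either. Let $a=1$ and $\alpha(x)=\#\{i:\bar a_i\ge1/x\}$. By Karamata's Tauberian theorem and the monotone density theorem \citep[Section 1.7]{BGT}, $\Psi$ varies regularly with index $\sigma_0<1$ if and only if $\alpha$ does, and with index $1$ if and only if $\sum_i\bar a_i\J\{\bar a_i\le1/x\}$ varies slowly. Thus (ii) contains Theorem 8 of \citet{BL19}, and (iii) gives the exact form of its hypothesis on $H$ when $S$ is non-lattice.
\end{rem}

\subsection{Blocks with fixed cardinality}
For the necessity of \eqref{S} we need two lemmas in which $Z$ is fixed. Write $m_k=Q_r(2^k)$ and $\kappa=2^{-r-3}/400$.

\begin{lemma}\label{anti}
Suppose that $m_k\to\infty$. Let $\ell_k$ be integers such that $1\le\ell_k\le\kappa m_k$ for large $k$ and $\sum_k10^{-\ell_k}=\infty$. Then, for any real numbers $y_k$, $\P_Z$-a.s.
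\[
|X_r(2^k)-y_k|\ge\kappa\sqrt{\ell_km_k}\qquad\text{for infinitely many }k .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_k$ be the history of the processes $\tilde N_i$ up to time $2^k$. Given $\mathcal F_{k-1}$, the indicators $\J\{\tilde N_i(2^k)=r\}$ are independent, and their sum $X_r(2^k)$ has variance at least $R_k/2$, where
\[
R_k=\sum_i\J\{\tilde N_i(2^{k-1})=0\}\,\psi_r(2^{k-1}q_i).
\]
Since $e^{-x}\psi_r(x)=2^{-r}\psi_r(2x)$, the variable $R_k$ has mean $2^{-r}m_k$. Its variance is at most its mean. So the events $E_k=\{R_k\ge2^{-r-1}m_k\}\in\mathcal F_{k-1}$ satisfy $\P_Z(E_k)\to1$.

Let $k$ be large and $v=2^{-r-3}m_k/\ell_k\ge400$. On $E_k$ the conditional variance is at least $2v\ell_k$, and each indicator contributes at most $1/4$ to it. We can therefore split the indicators into $\ell_k$ groups, each with conditional variance at least $v$. By (A2), the sum over a group exceeds its conditional mean by at least $\sqrt v$ with conditional probability at least $0.158-0.05>1/10$. The same holds for a downward deviation.

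With conditional probability at least $10^{-\ell_k}$, all groups deviate in the direction that leads from the conditional mean of $X_r(2^k)$ away from $y_k$. In that case $|X_r(2^k)-y_k|\ge\ell_k\sqrt v\ge\kappa\sqrt{\ell_km_k}$. By Lemma \ref{series}, $\sum_k10^{-\ell_k}\J_{E_k}=\infty$ a.s., and (A4) completes the proof.
\end{proof}

\begin{lemma}\label{fixedZ}
Suppose that $\Kr/b_n\to1$ $\P_Z$-a.s.\ for some positive numbers $b_n$. Then $b_n\sim Q_r(n)\to\infty$, and $\sum_ke^{-\eps m_k}<\infty$ for every $\eps>0$.
\end{lemma}

\begin{proof}
Since $\psi_r\le1/2$,
\begin{equation}\label{zero}
\P_Z\{X_r(n)=0\}=\prod_i(1-\psi_r(nq_i))\ge e^{-2Q_r(n)}.
\end{equation}
If $Q_r(n)$ were bounded along a subsequence, \eqref{zero} and Lemma \ref{depo} would keep $\P_Z\{\Kr=0\}$ away from zero along it, which is impossible. So $Q_r(n)\to\infty$. Chebyshev's inequality and Lemma \ref{depo} now give $\Kr/Q_r(n)\to1$ in probability, whence $b_n\sim Q_r(n)$. By \eqref{clock} and Lemma \ref{analytic}(ii),
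\[
X_r(2^k)\sim Q_r(N(2^k))\sim m_k\qquad\P_Z\text{-a.s.}
\]
Suppose that $\sum_ke^{-\eps m_k}=\infty$ for some $\eps>0$. Put $\eta=\min(\kappa,\eps/\log10)$, and apply Lemma \ref{anti} with $\ell_k=\lfloor\eta m_k\rfloor$ and $y_k=m_k$. It gives $\limsup_k|X_r(2^k)/m_k-1|\ge\kappa\sqrt\eta$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
For all $p$, $H$ and $r\ge1$, the following are equivalent:
\begin{itemize}
\item[(i)] $\sum_k\exp\{-\eps F_r(2^k)\}<\infty$ for every $\eps>0$;
\item[(ii)] $\Kr/F_r(n)\to1$ a.s.;
\item[(iii)] there are $b_n>0$, possibly depending on $(p,Z)$, such that with positive probability $\Kr/b_n$ has a finite and strictly positive limit.
\end{itemize}
In particular, {\rm(ii)} holds if $F_r(n)/\log\log n\to\infty$, and {\rm(iii)} fails if $F_r(n)=O(\log\log n)$.
\end{thm}

\begin{proof}
Assume (i), so that $f_k:=2^{-r}F_r(2^k)\to\infty$. Fix $\eps\in(0,1)$. For $k$ so large that $\eps f_k\ge1$, apply \eqref{max2} with $m=2^lf_k$ and $x=\eps m$, for every $l\ge1$. The exceptional events have total probability at most
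\[
C\sum_{l\ge1}e^{-\eps2^lf_k}\le Ce^{-\eps f_k},
\]
which is summable in $k$. By Lemma \ref{analytic}(i), $F_r\ge f_k$ on $[2^{k-1},2^k]$. So each $u$ in this interval satisfies $m/2\le F_r(u)\le m$ for one of the above values of $m$. Hence a.s.\ $|\Delta_r(u)|\le C\sqrt\eps\,F_r(u)$ for all large $u$. As $\eps$ is arbitrary, $X_r(u)\sim F_r(u)$ a.s. Take $u=\tau_n$ and use \eqref{clock} and Lemma \ref{analytic}(ii) to obtain (ii).

Clearly (ii) implies (iii). Suppose finally that (iii) holds and that the series in (i) diverges for some $\eps$. By \eqref{mean}, the events $E_k=\{m_k\le L(1+F_r(2^k))\}$ have probability at least $1-C/L$, and
\[
\sum_ke^{-\eps m_k/L}\ge e^{-\eps}\sum_ke^{-\eps F_r(2^k)}\J_{E_k}.
\]
By Lemma \ref{series} the right side is infinite with probability at least $1-C/L$. Letting $L\to\infty$, we see that for almost every $Z$ there is $\eps'>0$ with $\sum_ke^{-\eps'm_k}=\infty$.

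Choose such a $Z$ for which the event in (iii) has positive $\P_Z$-probability. Under $\P_Z$ the $\xi_n$ are i.i.d., and the upper and lower limits of $\Kr/b_n$ are invariant under finite permutations. By the Hewitt--Savage law they are constant, so $\Kr/b_n$ converges $\P_Z$-a.s.\ to a finite positive constant. After rescaling $b_n$, this contradicts Lemma \ref{fixedZ}.
\end{proof}

The same tools give the size of the error, whether or not \eqref{S} holds.

\begin{thm}\label{lil}
There are constants $0<C_r'\le C_r<\infty$, depending only on $r$, such that for all $p$ and $H$
\[
\limsup_n\frac{|\Kr-F_r(n)|}{\sqrt{F_r(n)\log\log n}+\log\log n}\le C_r\qquad\text{a.s.}
\]
If $F_r(n)/\log\log n\to\infty$, this upper limit is at least $C_r'$ a.s.
\end{thm}

\begin{proof}
Apply \eqref{max2} with $x=3\log k$ and $m=2^l$, $0\le l\le k$. The exceptional probabilities are summable over $k$ and $l$. Since $F_r(u)\le u$, each $u\in[2^{k-1},2^k]$ lies in one of these sets $J_k(m)$ with $m\le1+2F_r(u)$. So, a.s.\ for large $u$,
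\[
|\Delta_r(u)|\le C\big(\sqrt{F_r(u)\log\log u}+\log\log u\big).
\]
Up to a change of $C$, this is equivalent to $|\sqrt{X_r(u)}-\sqrt{F_r(u)}|\le C\sqrt{\log\log u}$. Take $u=\tau_n$, and replace $F_r(\tau_n)$ by $F_r(n)$ using Lemma \ref{analytic}(ii). This proves the upper bound.

If $F_r(n)/\log\log n\to\infty$, Theorem \ref{main} and Lemma \ref{fixedZ} give $m_k\sim F_r(2^k)$ for almost every $Z$. Lemma \ref{anti}, with $\ell_k=\lfloor\log_{10}k\rfloor$ and $y_k=F_r(2^k)$, shows that a.s.\ $|\Delta_r(2^k)|\ge\frac\kappa2\sqrt{F_r(2^k)\log k}$ infinitely often. For $n=N(2^k)$ we have $\Kr=X_r(2^k)$ and $\log\log n\sim\log k$. Moreover $F_r(n)-F_r(2^k)=o(\sqrt{F_r(2^k)\log k})$ by Lemma \ref{analytic}(ii). The lower bound follows.
\end{proof}

We turn to convergence in probability. Set
\[
V_r(t)=F_r(t)-(1-a)^2\sum_j\psi_r(tp_j)^2-\sum_i\big(\E\psi_r(tW_i)\big)^2 .
\]
By \eqref{Fr}, $F_r/2\le V_r\le F_r$. For diffuse $H$, asymptotic normality is due to \citet{BG}.

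\begin{thm}\label{clt}
If $F_r(n)\to\infty$, then
\[
\frac{\Kr-F_r(n)}{\sqrt{V_r(n)}}\to\mathcal N(0,1)\quad\text{in distribution},
\]
and $\Kr/F_r(n)\to1$ in probability. Otherwise $\limsup_n\P\{\Kr=0\}>0$, so no normalization of $\Kr$ has a strictly positive limit in probability.
\end{thm}

\begin{proof}
By \eqref{zero}, Jensen's inequality and \eqref{mean}, $\P\{X_r(n)=0\}\ge e^{-C(1+F_r(n))}$. With Lemma \ref{depo} this proves the last claim.

Let $F_r(n)\to\infty$. By Lemma \ref{depo} we may replace $\Kr$ by $X_r(n)$. Put $h_n=F_r(n)^{1/4}$ and $B=B_n=\{\bar x_i:i>h_n\}$. With the notation of Proposition \ref{conc} for $s=t=n$,
\[
X_r(n)=D+U_B+O(h_n),\qquad D=\sum_j\J\{N_j(n)=r,\ Z_j\notin\XX_0\}.
\]
If $B$ is empty, set $U_B^\circ=U_B=0$. Otherwise let $\delta=H(B)/a$, which tends to $0$. For $1\le y\le r+1$, let $A_y$ and $T_y$ count the tables with $N_j(n)\wedge(r+1)=y$ and with dish in $\XX_0$ and in $B$, respectively. Let $\mathcal G$ be generated by all $N_j(n)$ and $\J\{Z_j\in\XX_0\}$. Then $D$ is $\mathcal G$-measurable and, given $\mathcal G$, the $T_y$ are independent with laws $\mathrm{Bin}(A_y,\delta)$.

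Since $\mathrm{Var}A_y\le\E A_y$, we have $\E|\sqrt{A_y}-\sqrt{\E A_y}|\le1$. By (A3), replacing the $T_y$ with Poisson variables of the same means, independent of each other and of $\mathcal G$, changes the law of $(D,T)$ by at most $2(r+1)\sqrt\delta$ in total variation. The law of $U_B$ given $\mathcal G$ and $T$ depends only on $T$. So $D+U_B$ is at total variation distance $o(1)$ from $D+U_B^\circ$, with $U_B^\circ$ independent of $D$.

Now $D+U_B^\circ$ is a sum of independent Bernoulli variables with means $(1-a)\psi_r(np_j)$, $j\ge1$, and $\E\psi_r(nW_i)$, $i>h_n$. Its mean is $F_r(n)+O(h_n)$ and its variance is $V_r(n)+O(h_n)$. As $h_n=o(\sqrt{V_r(n)})$, (A2) gives the result.
\end{proof}

\begin{rem}
We have $r\int_0^tF_r(u)\,du/u\le F(t)\le\Phi(t)$. Hence, if $|\Pi_n|=O(\log n)$ a.s., as for the Dirichlet process, $F_r$ does not tend to infinity and the weak law fails for every $H$.
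\end{rem}

\subsection{Regularly varying and hierarchical models}
From now on the weights may be random. Let $\varrho_\gamma(r)=\gamma(1-\gamma)(2-\gamma)\cdots(r-1-\gamma)/r!$ be the coefficient of $z^r$ in $1-(1-z)^\gamma$.

\begin{corollary}\label{rv}
Assume \eqref{div} with $c_n=n^\sigma\ell(n)$, where $0<\sigma\le1$ and $\ell$ varies slowly.
\begin{itemize}
\item[(i)] If $\Psi$ varies regularly with index $\sigma_0>0$, then
\[
\Kr/\Psi(c_n)\to\varrho_{\sigma\sigma_0}(r)S^{\sigma_0}\qquad\text{a.s.}
\]
\item[(ii)] If $\Psi_1(x)=x\Psi'(x)$ varies slowly, then $\Kr/\Psi_1(c_n)\to\sigma/r$ in probability if and only if $\Psi_1(c_n)\to\infty$. The convergence is almost sure if and only if $\sum_k\exp\{-\eps\Psi_1(c_{2^k})\}<\infty$ for every $\eps>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Almost surely $\Phi(n)\sim Sc_n$, so $\Phi$ varies regularly with index $\sigma$. If $G$ varies regularly with index $\gamma$, then $G_r/G\to\varrho_\gamma(r)$ by \eqref{gf} and (A5). In case (i) this gives $F_r(n)/\Psi(c_n)\to\varrho_{\sigma\sigma_0}(r)S^{\sigma_0}$, and Theorem \ref{lil} applies.

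In case (ii), $F_1=(\Psi_1\circ\Phi)\,\Phi_1/\Phi\sim\sigma\,\Psi_1\circ\Phi$ varies slowly. Differentiating \eqref{gf} gives $\sum_rrF_r(t)z^{r-1}=F_1(t(1-z))/(1-z)$, so $rF_r\sim F_1$ by (A5). Thus $F_r(n)\sim(\sigma/r)\Psi_1(c_n)$ a.s., and Theorems \ref{main} and \ref{clt} apply.
\end{proof}

Part (i) contains Theorem 10 of \citet{BL19}, with no condition on the atoms when $a<1$. For $\sigma\sigma_0<1$ it can also be deduced from Theorem \ref{total} and Section 10 of \citet{GHP}. That route is closed in (ii), where $\Kr=o(|\tilde\Pi_n|)$.

\begin{rem}\label{ex}
Take Pitman--Yor weights with discount $\sigma\in(0,1)$, $a=1$, and
\[
\bar a_i=a_0e^{-g(i)},\qquad g(y)=y/(\log(y+1))^\beta,\qquad\beta>0,
\]
where $a_0$ is a normalizing constant. Then $\alpha(x)\sim\log x\,(\log\log x)^\beta$, so Theorem 8 of \citet{BL19} applies for every $\beta$. The function $g$ is eventually increasing, with $(g^{-1})'(w)\sim(\log w)^\beta$, and $v\mapsto\psi_1(e^v)$ is a unimodal probability density with exponentially small tails. With $u=\log(a_0x)$ and a large fixed $w_0$, it follows that
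\[
\Psi_1(x)=\sum_i\psi_1(e^{u-g(i)})=\int_{w_0}^\infty\psi_1(e^{u-w})(g^{-1})'(w)\,dw+O(1)\sim(\log\log x)^\beta .
\]
Hence $\Kr/(\log\log n)^\beta\to\sigma/r$ in probability for every $\beta>0$, and almost surely if and only if $\beta>1$. For $\beta\le1$, Theorem \ref{main} excludes a strong law under any normalization.
\end{rem}

Finally, consider the hierarchical Pitman--Yor process with $d$ groups. The groups have independent Pitman--Yor weights $(p^{(g)}_j)_j$ with discount $\sigma\in(0,1)$. Given $H$, all dishes are i.i.d.\ from $H$, which is an independent Pitman--Yor process with discount $\sigma_0\in(0,1)$ and diffuse base measure. By Theorem 3.8 of \citet{Pit06}, the weights of group $g$ have an asymptotic diversity $S_g$ with $c_n=n^\sigma$, and those of $H$ have one, $S_0$, with $c_n=n^{\sigma_0}$. Take $n_g$ observations from group $g$, where $\sum_gn_g=n$ and $n_g/n\to w_g>0$. Let $\mathbf M_{r,n}$ be the number of values seen exactly $r$ times in the pooled sample. This is the statistic set aside by \citet{FFP}.

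\begin{corollary}\label{hpy}
For every $r\ge1$,
\[
\frac{\mathbf M_{r,n}}{n^{\sigma\sigma_0}}\to\varrho_{\sigma\sigma_0}(r)\,S_0\Big(\sum_{g=1}^dw_g^\sigma S_g\Big)^{\sigma_0}\qquad\text{a.s.}
\]
\end{corollary}

\begin{proof}
Condition on $H$ and on the weights. For each $n$, apply Proposition \ref{conc} at time $t=n$ to the weights $(n_gp^{(g)}_j/n)_{g,j}$, with $x=(2+d/2)\log n$. In this Poissonized model the group sizes are independent Poisson variables with means $n_g$. They all equal their means with probability at least $(e\sqrt n)^{-d}$, and given this event $X_r(n)$ has the law of $\mathbf M_{r,n}$. By the Borel--Cantelli lemma,
\[
\mathbf M_{r,n}=\mu_n+O\big(\sqrt{\mu_n\log n}+\log n\big)\qquad\text{a.s.},
\]
where, by \eqref{gf}, $-\mu_n$ is the coefficient of $z^r$ in $\Psi(\sum_g\Phi^{(g)}(n_g(1-z)))$ and $\Phi^{(g)}$ is built from $p^{(g)}$. Theorem \ref{total}(i) with a diffuse base measure gives $\Phi^{(g)}(t)\sim S_gt^\sigma$ and $\Psi(t)\sim S_0t^{\sigma_0}$. So this function of $z$, divided by $n^{\sigma\sigma_0}$, tends to $S_0(\sum_gw_g^\sigma S_g)^{\sigma_0}(1-z)^{\sigma\sigma_0}$. Conclude by (A5).
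\end{proof}

\appendix
\section{}

\subsection{Standard results}
Sums of Bernoulli variables below may have infinitely many terms, provided that their mean is finite.

\begin{itemize}
\item[(A1)] (Bernstein's inequality.) If $U$ is a sum of independent Bernoulli and Poisson variables with $\E U=\mu$, then $\P\{|U-\mu|>\sqrt{2\mu x}+x\}\le2e^{-x}$ for $x>0$.
\item[(A2)] (Berry--Esseen theorem.) If $U$ is a sum of independent Bernoulli variables with variance $v>0$, the distribution function of $(U-\E U)/\sqrt v$ differs from the standard normal one by at most $v^{-1/2}$.
\item[(A3)] The total variation distance between $\mathrm{Bin}(m,\delta)$ and $\mathrm{Poi}(m\delta)$ is at most $\delta$ \citep{BH}. The distance between $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is at most $|\sqrt\lambda-\sqrt{\lambda'}|$, because their Hellinger affinity is $\exp\{-(\sqrt\lambda-\sqrt{\lambda'})^2/2\}$.
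\item[(A4)] (L\'evy's Borel--Cantelli lemma.) If $(\mathcal F_k)$ is a filtration, $A_k\in\mathcal F_k$ and $\sum_k\P(A_k|\mathcal F_{k-1})=\infty$ a.s., then a.s.\ infinitely many $A_k$ occur.
\item[(A5)] (Continuity theorem.) If power series with nonnegative coefficients converge at every $z\in(0,1)$ to a finite limit, then the limit is a power series and the coefficients converge to its coefficients.
\end{itemize}

\subsection{A lemma on random series}

\begin{lemma}\label{series}
Let $w_k\ge0$ be numbers with $\sum_kw_k=\infty$, and let $E_k$ be events with $\liminf_k\P(E_k)\ge\gamma$. Then $\P\{\sum_kw_k\J_{E_k}=\infty\}\ge\gamma$.
\end{lemma}

\begin{proof}
Otherwise $A=\{\sum_kw_k\J_{E_k}\le M\}$ has probability greater than $1-\gamma$ for some finite $M$. Then $\liminf_k\P(E_k\cap A)>0$, and $M\ge\sum_kw_k\P(E_k\cap A)=\infty$, which is absurd.
\end{proof}

\end{document}
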